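# Robust Hierarchical Clustering: Fitting Trees with Few Disagreements and $(2+\varepsilon)m$ Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the hierarchical version of Robust-Correlation-Clustering. Given a dissimilarity for every pair of $n$ points and a budget $m$, the task is to delete $m$ points and fit an ultrametric, or a tree metric, to the rest. Suppose the cost is the number of pairs fitted incorrectly. For every fixed $\varepsilon\in(0,1/2]$, we give a randomized polynomial-time algorithm that deletes at most $(2+\varepsilon)m$ points and pays $O(\varepsilon^{-3}\log(1/\varepsilon))$ times the optimal cost for budget $m$. The constant $2$ cannot be lowered, for any finite cost guarantee, unless Vertex Cover can be approximated within a factor below $2$.

The main step is a reduction, based on sampling and hypergraph containers, to the case in which the surviving points must fit exactly. It increases the outlier factor by only $1+\varepsilon$. When the cost is the total absolute error, we give a deterministic $O(1/\varepsilon)$-approximation that deletes at most $(3+\varepsilon)m$ points.

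## 1 Introduction

Similarity data can be wrong in two ways. Individual measurements may be faulty, and some items may not belong in the dataset at all. Devvrit, Krishnaswamy and Rajaraman [12] combined the two in Robust-Correlation-Clustering, where one deletes $m$ vertices and clusters the others with the fewest disagreements. On complete graphs they obtain $6$ times the optimal cost using $6m$ deletions, and they show that exceeding the budget is unavoidable.

In taxonomy and phylogeny, the desired output is a whole hierarchy of clusterings. Each kind of corruption has been studied there on its own. Constant-factor algorithms are known for faulty measurements without outliers [10, 11, 16], and for outliers without faulty measurements [13, 20]. We treat both together.

A *dissimilarity* on an $n$-point set $V$ is a symmetric function $d\ge 0$ with $d(u,u)=0$. It need not obey the triangle inequality. It is an *ultrametric* if $d(u,v)\le\max\{d(u,w),d(w,v)\}$ for all $u,v,w$. It is a *tree metric* if it is the path distance between the images of the points in a tree with nonnegative edge lengths. As in [16], distinct points may be at distance zero.

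For $K\subseteq V$, let
$$\mathrm{err}_K(U,d)=\sum_{\{u,v\}\subseteq K} e\big(U(u,v)-d(u,v)\big),$$
where $e(x)=\mathbb 1[x\ne0]$ for the *$\ell_0$ cost* and $e(x)=|x|$ for the *$\ell_1$ cost*.

▶ **Problem 1** (Robust-Ultrametric-Fitting). *Given a dissimilarity $d$ on $V$ and an integer $0\le m<n$, find $K\subseteq V$ with $|V\setminus K|\le m$ and an ultrametric $U$ on $K$ minimizing $\mathrm{err}_K(U,d)$.*

▶ **Problem 2** (Robust-Tree-Fitting). *The same task, with $U$ ranging over tree metrics.*

Robust-Correlation-Clustering on complete graphs is Problem 1 with distance $1$ on the $+$ edges and $2$ on the $-$ edges. An *$(a,b)$-approximation* deletes at most $bm$ points and pays at most $a$ times the optimal cost for budget $m$.

### 1.1 Our Results

Throughout, $\varepsilon\in(0,1/2]$. Our main result achieves constant cost with an essentially optimal number of outliers, for hierarchies of any depth.

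▶ **Theorem 3.** *With the $\ell_0$ cost, Problems 1 and 2 have a randomized $\big(O(\varepsilon^{-3}\log(1/\varepsilon)),\,2+\varepsilon\big)$-approximation running in time $n^{O(1/\varepsilon)}$. The outlier bound always holds, and the cost bound holds with probability at least $1-2^{-n}$.*

▶ **Theorem 4.** *For either problem, either cost and any finite $a$, an $(a,b)$-approximation yields a $b$-approximation for Vertex Cover.*

Approximating Vertex Cover within a constant below $2$ is hard under the Unique Games Conjecture [15], and a recent preprint states that it is NP-hard [18].

The algorithm of [12] deletes the vertices that have large value in a covering LP for inconsistent triangles. Giving every vertex value $1/3$ satisfies all the triangle constraints, so this route cannot reach an outlier factor below $3$. We instead remove the faulty measurements by sampling. Call the task of deleting the fewest points so that the rest fits with no error the *exact problem*.

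▶ **Theorem 5.** *Given a $b$-approximation algorithm for the exact problem for ultrametrics, polynomially many calls to it yield a randomized $\big(O(\varepsilon^{-3}\log(1/\varepsilon)),\,(1+\varepsilon)b\big)$-approximation for Problem 1 with the $\ell_0$ cost.*

The idea is that sampling at rate $\rho$ retains a $\rho$ fraction of the outliers but only a $\rho^2$ fraction of the faulty pairs. For small $\rho$, the sample is therefore essentially an instance of the exact problem. The difficulty is to return from the sample to all of $V$, since the fitted tree has as many parameters as the sample has points. We use the solution on the sample only to answer membership queries in a filtering process, and we show that this process cannot overfit.

The reduction needs a subroutine, and the published ones are not strong enough for Theorem 3. We supply one.

▶ **Theorem 6.** *The exact problem, for ultrametrics and for tree metrics, has a deterministic $(2+\varepsilon)$-approximation running in time $n^{O(1/\varepsilon)}$.*

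For the $\ell_1$ cost, we show that a triangle LP suffices even for hierarchies.

▶ **Theorem 7.** *With the $\ell_1$ cost, Problems 1 and 2 have a deterministic polynomial-time $(O(1/\varepsilon),\,3+\varepsilon)$-approximation.*

We do not know whether the $\ell_1$ outlier factor can be lowered to $2+\varepsilon$. We have not optimized the cost factors.

### 1.2 Related Work

**No outliers.** Ailon and Charikar [2] studied ultrametric fitting as hierarchical correlation clustering. The first constant factors are due to Cohen-Addad et al., for $\ell_1$ in [10] and for $\ell_0$ in [11]. For ultrametrics, Charikar and Gao [8] obtained factor $5$ for $\ell_0$. An et al. [3] gave a deterministic $5$-approximation for $\ell_0$ and a $25.79$-approximation for $\ell_1$. Yim and Gilbert [21] bound the $\ell_1$ error by the sum of all triangle violations.

**No faulty measurements.** Sidiropoulos, Wang and Wang [20] gave factors $3$ and $4$ for the exact problem on ultrametrics and on trees, and proved hardness below $2$ under the Unique Games Conjecture. Fan [13] recently improved the ultrametric factor to $5/2$. With two distance values, the exact problem for ultrametrics is Cluster Vertex Deletion, for which Aprile et al. [4] achieve factor $2$.

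Outliers have also been combined with worst-case distortion [9, 20]. Such guarantees concern every surviving pair, so they do not tolerate a few arbitrarily bad measurements. We know of no earlier bi-criteria guarantee for Problem 1 or 2 with the $\ell_0$ or $\ell_1$ cost on general inputs.

**Techniques we build on.** The passage from trees to ultrametrics follows [1, 10, 16]. Section 4.1 uses local ratio [6] and a hierarchical version of the weighting of twin-free cliques in [14]. Its LP and rounding resemble the cluster LP of [7]. Our filter is an instance of the container method [5, 17, 19]. Section 5 follows the bottom-up merging strategy of [3, 10].

### 1.3 Paper Outline

Section 2 reduces both problems to a single ultrametric problem, and Section 3 proves the hardness result. Section 4 treats the $\ell_0$ cost and Section 5 the $\ell_1$ cost.

## 2 From Trees to Ultrametrics

▶ **Problem 8** (Charged-Ultrametric-Fitting). *The input of Problem 1 is extended by a charge $g(u,v)\ge0$ for each pair, with $g(u,v)\in\{0,1\}$ for the $\ell_0$ cost. A solution costs $\mathrm{err}_K(U,d)+\sum_{\{u,v\}\subseteq K}g(u,v)$.*

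Problem 1 is the case $g=0$. By the next lemma, it suffices to prove our algorithmic results for Problem 8.

▶ **Lemma 9.** *For either cost, an $(a,b)$-approximation for Problem 8 yields a $(6a,b)$-approximation for Problem 2.*

**Proof.** Let $(K^*,T^*)$ be optimal for Problem 2, with cost $c$. Some $o\in K^*$ has incident error at most $2c/|K^*|$. Move each other $u\in K^*$ by $|T^*(o,u)-d(o,u)|$, either towards $o$ or along a new pendant edge, so that its distance to $o$ becomes $d(o,u)$. A distance changes by at most the sum of the displacements of its ends. The cost therefore grows by at most $(|K^*|-1)\cdot 2c/|K^*|$, to at most $3c$. Our algorithm tries every $o$ and keeps the best result.

Put $M=2\max_u d(o,u)$ and $l_u=M-2d(o,u)$. Consider a tree metric $T$ with $T(o,u)=d(o,u)$ for all of its points $u$. For distinct $u,v\ne o$, set
$$U(u,v)=M+T(u,v)-d(o,u)-d(o,v). \tag{1}$$
If the tree is rooted at $o$, this is $M$ minus twice the depth of the lowest common ancestor of $u$ and $v$. So $U$ is an ultrametric, and it is *admissible*, meaning that $\max\{l_u,l_v\}\le U(u,v)\le M$.

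Conversely, every admissible ultrametric arises in this way. Draw its hierarchy below $o$ with level $t$ at depth $(M-t)/2$, and place each $u$ at depth $d(o,u)$ on its own branch.

Let $d_o$ be obtained by applying (1) to $d$. The error of $T$ against $d$ equals the error of $U$ against $d_o$. For any dissimilarity $f$, write $\bar f(u,v)=\min\{M,\max\{f(u,v),l_u,l_v\}\}$. We solve Problem 8 on $V\setminus\{o\}$ with dissimilarity $\bar d_o$ and charges $g=e(d_o-\bar d_o)$.

For admissible $U$, both $e(U-\bar d_o)$ and $g$ are at most $e(U-d_o)$ on every pair. Hence this instance has optimum at most $6c$. Given any solution $(K,U)$ of it, $\bar U$ is an admissible ultrametric, and on every pair
$$e(\bar U-d_o)\le e(\bar U-\bar d_o)+g\le e(U-\bar d_o)+g .$$
So $\bar U$ gives a tree metric on $K\cup\{o\}$ of no greater cost. ◀

## 3 Robust Tree Fitting: Hardness

The following is a variant of the reductions in [12, 20].

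**Proof of Theorem 4.** Take a graph $G$ on $N$ vertices and add $N+1$ new points. Give distance $3$ to the edges of $G$ and distance $2$ to all other pairs. Deleting a vertex cover leaves a uniform metric, which is an ultrametric.

Conversely, suppose that deleting a set $D$ with $|D|<N$ leaves a tree metric. This includes the case of an ultrametric. Two new points $x,y$ survive. If an edge $uv$ also survived, then $d(u,v)+d(x,y)=5$, while the other two pairings of these points each sum to $4$. This violates the four-point condition for tree metrics. So $D$ contains a vertex cover.

When $m$ is the size of a minimum vertex cover, the optimal cost is $0$. An $(a,b)$-approximation must then return cost $0$ with at most $bm$ deletions. Trying every $m$, and using all of $V(G)$ if it is smaller, gives a cover of at most $b$ times the minimum size. ◀

## 4 Robust Tree Fitting with the $\ell_0$ Cost: Algorithms

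▶ **Definition 10** (Conflicts). *Three distinct points form a* bad triangle *if the largest of their three distances is attained only once. A pair is* forbidden *if its charge is $1$. A* conflict *is a bad triangle or a forbidden pair.*

A set can be fitted at cost $0$ exactly when it is conflict-free. The exact problem for Problem 8 thus asks for the fewest deletions that destroy all conflicts.

### 4.1 Solving the exact problem

We start with a lemma that handles one level of the hierarchy. It loses a factor of $2$ on the points deleted at that level, and nothing on the points already deleted inside the clusters. This is why the loss does not grow with the depth.

▶ **Lemma 11.** *Let $G$ be a graph on $X$ with vertex weights $w\ge0$. Let $\mathcal S$ be a list of nonempty cliques of $G$, each with a given subset $I(S)\subseteq S$. In time polynomial in the input size, we can find pairwise disjoint and nonadjacent sets $K_S\subseteq I(S)$ whose union $K$ satisfies*
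$$w(X\setminus K)\le\sum_j w\big(S_j\setminus I(S_j)\big)+2\,w\Big(X\setminus\bigcup_jS_j\Big) \tag{2}$$
*for every pairwise disjoint and nonadjacent family $S_1,S_2,\ldots\in\mathcal S$.*

**Proof.** Take variables $q_S\ge0$ for $S\in\mathcal S$. Write $\mu_u=\sum_{S\ni u}q_S$ and $\kappa_u=\sum_{S:\,u\in I(S)}q_S$, so that $\kappa_u\le\mu_u$. Solve
$$\text{maximize }\sum_u w_u\big(\kappa_u-(1-\mu_u)\big)\qquad\text{s.t. }\sum_{S:\,S\cap Q\neq\emptyset}q_S\le1\ \text{ for all }Q, \tag{LP1}$$
where $Q$ ranges over the vertices of $G$, the edges of $G$, and the members of $\mathcal S$.

A clique meets at most one member of a disjoint and nonadjacent family. So such a family gives a feasible solution, of value $\sum_jw(I(S_j))-w(X\setminus\bigcup_jS_j)$. It therefore suffices to find $K$ with $w(K)$ at least the LP optimum.

Let $Z=\{u:\mu_u>1/2\}$. Points outside $Z$ contribute at most $0$ to the objective. For $u\in Z$, say that $S$ *touches* $u$ if $u\in S$ or if $S\cap Z$ contains a neighbor of $u$. Let $r_u$ be the total $q$-value of the sets that touch $u$.

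We bound $r_u$. For each $Q\in\mathcal S$ containing $u$, the constraint for $Q$ gives
$$\sum_{S\not\ni u,\ S\cap Q\ne\emptyset}q_S\le1-\mu_u .$$
Multiplying by $q_Q$ and summing over these $Q$, we get
$$\sum_{S\not\ni u}q_S\sum_{Q\ni u,\ Q\cap S\ne\emptyset}q_Q\le\mu_u(1-\mu_u).$$
Suppose $S\not\ni u$ touches $u$ through a neighbor $v\in S\cap Z$. By the constraint for the edge $uv$, the inner sum is at least
$$\sum_{Q\supseteq\{u,v\}}q_Q\ge\mu_u+\mu_v-1>\mu_u-\tfrac12 .$$
Hence $(r_u-\mu_u)(\mu_u-\frac12)\le\mu_u(1-\mu_u)$, that is, $r_u\le\mu_u/(2\mu_u-1)$. Consequently
$$\frac{\kappa_u}{r_u}\ge\kappa_u-\frac{\kappa_u}{\mu_u}(1-\mu_u)\ge\kappa_u-(1-\mu_u). \tag{3}$$

Now round greedily, starting from $Z'=Z$. The *gain* of $S$ is
$$\sum_{u\in Z'\text{ touched by }S}w_u\big(\mathbb 1[u\in I(S)]-\kappa_u/r_u\big).$$
The $q$-weighted sum of the gains is $0$. So while $Z'\neq\emptyset$, some $S$ that touches a point of $Z'$ has nonnegative gain. Set $K_S=I(S)\cap Z'$, and remove from $Z'$ all points touched by $S$. Sets that are never chosen get $K_S=\emptyset$.

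Each step removes $K_S$ and all its neighbors from $Z'$, so the sets $K_S$ are disjoint and nonadjacent. Summing the gains gives $w(K)\ge\sum_{u\in Z}w_u\kappa_u/r_u$. By (3), this is at least the LP optimum. ◀

Next we make the list of candidate clusters short. Within a point set $V'$, call $u$ and $v$ *$t$-twins* if
$$\max\{t,d(u,x)\}=\max\{t,d(v,x)\}\quad\text{for all }x\in V'.$$
This is an equivalence relation, and it becomes coarser as $t$ grows.

▶ **Lemma 12.** *Suppose $Y\subseteq V'$ consists of $k\ge2$ points, has diameter at most $t$, and contains no two $t$-twins. Then we can compute weights $f\ge0$ on $V'$, of total $2k-1$, such that $f(V'\setminus K)\ge k-1$ for every conflict-free $K$.*

**Proof.** Give each point of $Y$ weight $1$, and split $Y$ recursively into singletons as follows. For a current group with at least two points, choose $x$ such that $\max\{t,d(x,\cdot)\}$ is not constant on it. Necessarily $x\notin Y$. Split the group according to this value into $j\ge2$ subgroups, and add $j-1$ to $f(x)$. The additions total $k-1$.

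If $y$ and $y'$ fall into different subgroups of this split, then $\{x,y,y'\}$ is a bad triangle. Suppose $K$ contains $i\ge1$ points of $Y$. At each split where at least two subgroups meet $K$, the point $x$ lies outside $K$. These splits separate the $i$ points, so they contribute weight at least $i-1$. Thus $f(V'\setminus K)\ge(k-i)+(i-1)=k-1$. If $i=0$, the bound is immediate. ◀

**Proof of Theorem 6.** We treat the exact problem with forbidden pairs. The tree case then follows from Lemma 9 by trying every $m$. Let $k=1+\lceil1/\varepsilon\rceil$, and let $0=t_0<\dots<t_h$ be the values taken by $d$.

*Phase 1: local ratio.* Start with $w=1$, and let $V'$ always denote the points of positive weight. If $V'$ contains a forbidden pair, let $f$ be its indicator. Otherwise, if Lemma 12 applies in $V'$ for some $t_i$, take $f$ from that lemma. Subtract from $w$ the largest multiple of $f$ that keeps $w\ge0$, and repeat. Each step shrinks $V'$.

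For every $f$ used, the total weight is at most $2+\varepsilon$ times the $f$-weight of any feasible deletion set. The all-ones weight is the final $w$ plus a nonnegative combination of these $f$. So it suffices to find a conflict-free $K\subseteq V'$ for which $w(V'\setminus K)$ is at most twice the minimum.

*Phase 2: dynamic programming.* A *$t$-block* is a nonempty union of $t$-twin classes of $V'$ that has diameter at most $t$. After Phase 1, each $t_i$-block consists of fewer than $k$ classes. There are thus at most $n^k$ blocks for each $i$, and we can list them.

For each $t_i$-block $X$, we compute a conflict-free $I_i(X)\subseteq X$ such that
$$w(X\setminus I_i(X))\le2\,w(X\setminus K^*)\quad\text{for all conflict-free }K^*\subseteq X. \tag{4}$$
This suffices, because $V'$, if nonempty, is a $t_h$-block.

For $i=0$, take $I_0(X)=X$. For $i\ge1$, put $t=t_{i-1}$, and let $G$ join the pairs of $X$ at distance at most $t$. Apply Lemma 11 to the $t$-blocks contained in $X$, with $I=I_{i-1}$, and let $I_i(X)$ be the resulting set $K$. Distances between different sets $K_S$ all equal $t_i$, and distances within them are smaller. So $K$ is conflict-free.

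To prove (4), note that $K^*$ splits into nonadjacent cliques $K_1,K_2,\ldots$ of $G$. Let $S_j$ be the union of the $t$-twin classes that meet $K_j$. Since $X$ is a union of such classes, $S_j\subseteq X$. Replacing $u$ and $v$ by $t$-twins does not change $\max\{t,d(u,v)\}$. Hence the $S_j$ are pairwise disjoint and nonadjacent $t$-blocks. By (2) and induction,
$$w(X\setminus K)\le2\sum_jw(S_j\setminus K_j)+2\,w\Big(X\setminus\bigcup_jS_j\Big)=2\,w(X\setminus K^*).$$
Both phases take time $n^{O(k)}$. ◀

### 4.2 Sampling algorithm for the general case

▶ **Definition 13** (Heavy pairs and points). *Fix an integer $s\ge1$ and a set $C\subseteq V$. A pair in $C$ is* heavy *if it is forbidden or lies in at least $s$ bad triangles within $C$. Otherwise it is* light*. A point of $C$ is* heavy *if it lies in at least $s$ heavy pairs.*

The filter below removes points until no heavy point remains. It consults a conflict-free set $K$ to decide what to remove. The word "first" refers to a fixed order on $V$.

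---

**Algorithm 1** Filter$(K,s)$

1. Set $X=P=\emptyset$. Throughout, $C$ denotes $V\setminus(X\cup P)$.
2. While $C$ has a heavy point, let $v$ be the first one, and let $u_1,\dots,u_s$ be the first $s$ points that form heavy pairs with $v$. Do one of the following.
   - (a) If $v\notin K$, add $v$ to $X$.
   - (b) If $v\in K$ and no $u_i$ is in $K$, add $v$ to $P$ and add $u_1,\dots,u_s$ to $X$.
   - (c) Otherwise, take the least $i$ with $u_i\in K$. Add to $X$ the first $s$ points of $C$ that form bad triangles with $v$ and $u_i$. Add $v$ and $u_i$ to $P$.
3. Return $C$.

---

Step (c) is well defined, because a pair inside $K$ is not forbidden. Since $K$ is conflict-free, we always have
$$P\subseteq K,\qquad X\cap K=\emptyset,\qquad |P|\le 2|X|/s. \tag{5}$$

Let Exact be a $b$-approximation for the exact problem, returning the set of points it keeps. Set
$$\eta=\varepsilon/10,\qquad\beta=\eta^2/2,\qquad L=(4/\beta)\ln(4/\beta).$$

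---

**Algorithm 2** RobustFit$(c)$, where $c$ is a guess for the optimal cost

1. If $m=0$, set $C=V$ and go to Step 5.
2. If $c\le\eta m$, set $C=\mathrm{Exact}(V)$ and go to Step 5.
3. Set $\rho=\eta m/c$ and $s=\lceil L/\rho\rceil$. Include each point in $R$ independently with probability $\rho$.
4. Set $K=\mathrm{Exact}(R)$ and $C=\mathrm{Filter}(K,s)$.
5. Return $C$ together with an ultrametric on $C$ whose $\ell_0$ error is at most $5$ times the minimum.

---

Step 5 uses the deterministic polynomial-time $5$-approximation for $\ell_0$ ultrametric fitting without outliers [3, Corollary 2]. Zero distances cause no difficulty, since only the order of the values matters.

### 4.3 Analysis

Two lemmas control the number of deletions and the cost, respectively.

▶ **Lemma 14.** *Let $R$ contain each point independently with probability $\rho$, and let $s\ge L/\rho$. Let $K\subseteq R$ be conflict-free, depending on $R$ in an arbitrary way. Then $C=\mathrm{Filter}(K,s)$ satisfies*
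$$\mathbb E|V\setminus C|\le\frac{1+\eta}{1-\eta}\cdot\frac{\mathbb E|R\setminus K|}{\rho}.$$

▶ **Lemma 15.** *Suppose Problem 8 has a solution with at most $m$ deletions and cost $c$. If $C$ has no heavy point, then $C$ contains at most $c+sm$ forbidden pairs, and some ultrametric on $C$ has at most $53c+26sm$ errors.*

**Proof of Theorems 5 and 3.** We prove Theorem 5 for Problem 8. If the input has no charges, neither do the calls to Exact.

Let $(K^*,U^*)$ be optimal, with cost $c\le n^2$, and consider RobustFit$(c)$. Call a pair in $K^*$ *faulty* if it is forbidden or if $U^*$ differs from $d$ on it. There are at most $c$ faulty pairs.

The case $m=0$ is immediate. If $c\le\eta m$, then deleting $V\setminus K^*$ and one end of each faulty pair destroys all conflicts. So Step 2 deletes at most $b(1+\eta)m$ points, and the cost is $0$.

Otherwise, apply the same argument inside $R$. Each faulty pair lies in $R$ with probability $\rho^2$, so
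$$\mathbb E|R\setminus K|\le b(\rho m+\rho^2c)=b\rho(1+\eta)m .$$
Lemma 14 gives $\mathbb E|V\setminus C|\le(1+4\eta)bm$. By Markov's inequality, $|V\setminus C|\le(1+\varepsilon)bm$ with probability at least $0.3\varepsilon$. By Lemma 15, the cost is always $O(c+sm)$, and
$$sm\le 2Lc/\eta=O(\varepsilon^{-3}\log(1/\varepsilon))\cdot c .$$

We run Algorithm 2 $O(n/\varepsilon)$ times for each $c\in\{0,\dots,n^2\}$. We return the cheapest output with at most $(1+\varepsilon)bm$ deletions, or any solution with no deletions if there is none. This proves Theorem 5, with failure probability at most $2^{-n-1}$.

Theorem 3 follows by using the algorithm of Section 4.1 as Exact, rescaling $\varepsilon$, and applying Lemma 9. ◀

**Proof of Lemma 14.** The possible runs of Filter form a finite decision tree that depends only on the instance and on $s$. A node has one branch of type (a), one of type (b), and at most $s$ of type (c), one for each $i$ such that $vu_i$ is not forbidden. Each leaf $\tau$ determines disjoint sets $X_\tau$ and $P_\tau$. We first show that
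$$\sum_\tau\rho^{|P_\tau|}e^{-\beta\rho|X_\tau|}\le1. \tag{6}$$

Each summand is a product of one factor per branch on the path to $\tau$. At any node, the factors of its branches sum to at most
$$e^{-\beta\rho}+\rho(1+\rho s)e^{-\beta\rho s}.$$
The function $(1+x)e^{-\beta x}$ is decreasing for $x\ge L$. At $x=L$ it is at most $2L(\beta/4)^4\le\beta/2$. So the displayed sum is at most $e^{-\beta\rho}+\beta\rho/2\le1$. Induction on the tree gives (6).

Let $X$ be the final set in the actual run, and put $Y=(1-\eta)\rho|X|-|R\cap X|$. By (5), the run can end at $\tau$ only if $P_\tau\subseteq R$. For fixed $\tau$, this event is independent of $R\cap X_\tau$. Therefore
$$\mathbb E\,e^{\eta Y}\le\sum_\tau\rho^{|P_\tau|}\Big(e^{\eta(1-\eta)\rho}\,\big(1-\rho+\rho e^{-\eta}\big)\Big)^{|X_\tau|}.$$
Since $1-\rho+\rho e^{-\eta}\le e^{-\rho(\eta-\eta^2/2)}$, the expression in the large parentheses is at most $e^{-\beta\rho}$. Hence $\mathbb E\,e^{\eta Y}\le1$ by (6), and Jensen's inequality gives $\mathbb EY\le0$.

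By (5), $R\cap X\subseteq R\setminus K$. So $(1-\eta)\rho\,\mathbb E|X|\le\mathbb E|R\setminus K|$. Finally, $|V\setminus C|\le(1+2/s)|X|\le(1+\eta)|X|$. ◀

Lemma 15 takes two steps. We first fit $C$ with $O(s)$ errors per point. That is too many in total when $n\gg m$, so we then combine this fit with the optimal solution.

▷ **Claim 16.** *If $C$ has no heavy point, then some ultrametric $U$ on $C$ differs from $d$ on at most $8s$ pairs at each point.*

*Proof.* Assume $|C|\ge6s$, since otherwise any ultrametric works. For $t\ge0$, let $B_t(u)=\{x\in C:d(u,x)\le t\}$. If $uv$ is light and $d(u,v)\le t$, then
$$|B_t(u)\,\triangle\,B_t(v)|<s, \tag{7}$$
because every point of the symmetric difference forms a bad triangle with $u$ and $v$.

For distinct $u,v$, write $u\approx_tv$ if $B_t(u)$ and $B_t(v)$ each have at least $6s$ points and share at least $2s$ points. Also set $u\approx_tu$.

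If $u\ne v$ and $u\approx_t v$, then some shared point forms a heavy pair with neither $u$ nor $v$. By (7), the two balls then differ in fewer than $2s$ points. So if $u\approx_tv\approx_tw$ for distinct points, then $B_t(u)$ and $B_t(w)$ differ in fewer than $4s$ points, and hence share at least $2s$. Thus $\approx_t$ is an equivalence relation. It becomes coarser as $t$ grows, and it eventually has a single class. Therefore $U(u,v)=\min\{t\ge0:u\approx_tv\}$ is an ultrametric.

Fix $u$. It lies in fewer than $s$ heavy pairs, so consider a light pair $uv$. If $U(u,v)<d(u,v)$, the $2s$ shared points at level $U(u,v)$ all form bad triangles with $uv$, which is impossible. If $U(u,v)>d(u,v)=t$, then $|B_t(u)|<7s$, since otherwise (7) would give $u\approx_tv$. Fewer than $7s$ points $v$ have this property, because they all lie in the ball determined by the farthest of them. ◁

▷ **Claim 17.** *Let $U$ be an ultrametric on $C$ and $U^*$ an ultrametric on $A\subseteq C$. Suppose that on $A$ they differ on at most $\sigma$ pairs at each point. Put $W=C\setminus A$. Then $U^*$ extends to an ultrametric $U'$ on $C$ that differs from $U$ on at most $2\sigma|W|$ of the pairs meeting $W$.*

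*Proof.* If $|A|\le2\sigma$, use $U^*$ on $A$, use $U$ on $W$, and put one large distance between the two sets. So assume $|A|>2\sigma$. Call a closed $U$-ball *rich* if it contains more than $2\sigma$ points of $A$.

If $x\in A$ and the ball of radius $t$ about $x$ is rich, then
$$\max\{t,U^*(x,y)\}=\max\{t,U(x,y)\}\quad\text{for all }y\in A. \tag{8}$$
Indeed, the ball contains a point $z\in A$ such that $U$ and $U^*$ agree on both $zx$ and $zy$. By the ultrametric inequality, both sides of (8) equal $\max\{t,U(z,y)\}$.

For $w\in W$, let $h(w)$ be the least radius of a rich ball about $w$. Group distinct $w,w'\in W$ together if $U(w,w')<h(w)$. This condition implies $h(w')=h(w)$, so the groups partition $W$. For each group, choose one point of $A$ within $U$-distance $h(w)$ of its members $w$, and call it $\pi(w)$. Each $x\in A$ forms its own group, with $h(x)=0$ and $\pi(x)=x$.

Let $U'=U$ inside each group. For points in different groups, set
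$$U'(x,y)=\max\{h(x),\,h(y),\,U^*(\pi(x),\pi(y))\}.$$
This formula is an ultrametric on the groups, and the distances inside a group are smaller than the distances leaving it. So $U'$ is an ultrametric, and it extends $U^*$.

Let $w\in W$, and let $y$ lie in another group with $U(w,y)\ge h(w)$. Put $t=\max\{h(w),h(y)\}$, so that $t\le U(w,y)$. The ball of radius $t$ about $\pi(w)$ is rich. By (8),
$$U'(w,y)=\max\{t,U(\pi(w),\pi(y))\}=\max\{t,U(w,y)\}=U(w,y).$$
The only remaining pairs have $y\in A$ and $U(w,y)<h(w)$. By the choice of $h(w)$, there are at most $2\sigma$ of these for each $w$. ◁

**Proof of Lemma 15.** Let $(K^*,U^*)$ be the given solution. At most $c$ forbidden pairs lie inside $K^*$. Each of the at most $m$ points of $C\setminus K^*$ lies in fewer than $s$ forbidden pairs of $C$, since such pairs are heavy. This proves the first assertion.

Let $W$ consist of $C\setminus K^*$ and the points of $C\cap K^*$ at which $U^*$ has more than $s$ errors. Then $|W|\le m+2c/s$. Take $U$ from Claim 16, and apply Claim 17 with $A=C\setminus W$ and $\sigma=9s$. The resulting $U'$ has at most $c$ errors inside $A$. On the pairs meeting $W$, it has at most
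$$18s|W|+8s|W|\le26sm+52c$$
errors. ◀

## 5 Robust Tree Fitting with the $\ell_1$ Cost: Algorithms

We now prove Theorem 7 for Problem 8. Consider a bad triangle $\{u,v,w\}$ with longest side $uv$, and put
$$\Delta_u=d(u,v)-d(u,w),\qquad\Delta_v=d(u,v)-d(v,w).$$
Both are positive. We use the following LP in nonnegative variables.
$$
\begin{aligned}
\text{minimize }\ &\sum_{\{u,v\}} z_{uv}\qquad\text{s.t.}\qquad\sum_uy_u\le m,\\
&z_{uv}\ge g(u,v)\,(1-y_u-y_v)&&\text{for all pairs},\\
&\frac{z_{uv}}{\min\{\Delta_u,\Delta_v\}}+\frac{z_{uw}}{\Delta_u}+\frac{z_{vw}}{\Delta_v}\ge1-y_u-y_v-y_w&&\text{for all bad triangles}.
\end{aligned}\tag{LP2}
$$

This is a relaxation. Given a solution $(K,U)$, let $y$ indicate the deleted points. Let $z=|U-d|+g$ on pairs inside $K$, and $z=0$ elsewhere. If a bad triangle survives, then $U(u,v)\le U(u,w)$ or $U(u,v)\le U(v,w)$. Hence $z_{uv}+z_{uw}\ge\Delta_u$ or $z_{uv}+z_{vw}\ge\Delta_v$, and the triangle's constraint holds.

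### 5.1 Rounding Algorithm

For a graph $G$, let $\varphi(G)$ be the number of pairs at distance exactly $2$. A partition *disagrees* with $G$ on each edge it cuts and on each non-edge inside a part.

▶ **Lemma 18.** *Given graphs $G_1\subseteq G_2\subseteq\cdots$ on the same vertices, we can compute in polynomial time successively coarser partitions $\mathcal P_1,\mathcal P_2,\ldots$ such that each $\mathcal P_i$ has $O(\varphi(G_i))$ disagreements with $G_i$.*

**Proof of Theorem 7.** Solve (LP2), and let $c'$ be its value. Delete every point with $y_u\ge1/(3+\varepsilon)$. There are at most $(3+\varepsilon)m$ such points. Put $\lambda=3(3+\varepsilon)/\varepsilon$.

For surviving pairs and triangles, the factors $1-y_u-y_v$ and $1-y_u-y_v-y_w$ exceed $3/\lambda$. So the surviving charges total at most $\lambda c'$. Moreover, every surviving bad triangle satisfies at least one of
$$\lambda z_{uv}\ge\min\{\Delta_u,\Delta_v\},\qquad\lambda z_{uw}\ge\Delta_u,\qquad\lambda z_{vw}\ge\Delta_v. \tag{9}$$

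Let $\hat d=d+\lambda z$. For $t\ge0$, let $G_t$ join the surviving pairs with $\hat d\le t$. Suppose $u$ and $v$ are at distance $2$ in $G_t$, with a common neighbor $w$. Then $t<d(u,v)+\lambda z_{uv}$.

If also $t<d(u,v)$, then $\{u,v,w\}$ is a bad triangle with longest side $uv$. The last two alternatives in (9) fail, since $\hat d(u,w),\hat d(v,w)\le t<d(u,v)$. The first alternative then gives $\lambda z_{uv}\ge d(u,v)-t$. In either case $|t-d(u,v)|\le\lambda z_{uv}$, and so
$$\int_0^\infty\varphi(G_t)\,dt\le2\lambda c'.$$

Apply Lemma 18 to the distinct graphs $G_t$. The last one is complete, so the last partition has a single part. Let $U(u,v)$ be the least $t$ at which $u$ and $v$ share a part. This is an ultrametric.

The quantity $|U(u,v)-\hat d(u,v)|$ is the measure of the set of $t$ at which the partition disagrees with $G_t$ on $uv$. So the total error of $U$ against $\hat d$ is $O(\lambda c')$. The total error of $\hat d$ against $d$ is at most $\lambda c'$. Since $\lambda=O(1/\varepsilon)$, the theorem follows. ◀

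### 5.2 Proof of Lemma 18

In the current graph $G$, let $N(v)$ be the closed neighborhood of $v$, and let $A(v)$ be the set of vertices at distance exactly $2$ from $v$. Call $u$ *noisy* if $|A(u)|>|N(u)|/100$. Let $B(v)$ be the set of noisy vertices in $N(v)$, and put $\theta(v)=|A(v)|+|B(v)|$. Then
$$\sum_v\theta(v)=\sum_v|A(v)|+\sum_{u\text{ noisy}}|N(u)|\le202\,\varphi(G). \tag{10}$$
Call $v$ *good* if $\theta(v)\le|N(v)|/100$.

---

**Algorithm 3** Merge$(G_1,G_2,\ldots)$

1. Start with the partition into singletons.
2. For $i=1,2,\ldots$, take each good vertex $v$ of $G_i$ in turn. Merge into one part $P_v$ all current parts that have more than half of their vertices in $N(v)\setminus B(v)$.
3. Let $\mathcal P_i$ be the partition after $G_i$ has been processed.

---

The parts that have existed at any time form a laminar family, in which a merged part is the *parent* of the parts it replaced. Say that a vertex $x$ is *attached* to $P$ if $|N(x)\cap P|\ge\frac34|P|$. We maintain two invariants for every member $P$ of this family.

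- **(I1)** At least $3/4$ of the vertices of $P$ are attached to $P$.
- **(I2)** If $P$ has a parent, more than half of the vertices of $P$ are attached to it.

Both hold initially, and both are preserved when edges are added.

▷ **Claim 19.** *Assume the invariants hold. For any vertex $z$, let $Z(z)$ be the union of the current parts that have more than half of their vertices in $N(z)$. Then $|Z(z)\,\triangle\,N(z)|\le4|A(z)|$.*

*Proof.* Call a member of the laminar family *mixed* if at least a quarter of it lies in $A(z)$. The maximal mixed members are disjoint, so the mixed members cover at most $4|A(z)|$ vertices. Call a vertex *far* if it lies outside $N(z)\cup A(z)$.

Let $P$ be unmixed. If some vertex of $N(z)$ is attached to $P$, then at least $3/4$ of $P$ lies in $N(z)\cup A(z)$, so more than half lies in $N(z)$. In this case call $P$ *inner*. Otherwise, (I1) shows that at most a quarter of $P$ lies in $N(z)$, so more than half of $P$ is far. In this case call $P$ *outer*.

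Suppose $P$ and its parent $P'$ are both unmixed. If $P$ is inner, then (I2) gives a vertex of $N(z)$ attached to $P'$, so $P'$ is inner. If $P$ is outer, then (I2) gives a far vertex attached to $P'$. That vertex has no neighbor in $N(z)$, so at most a quarter of $P'$ lies in $N(z)$, and $P'$ is outer.

Thus if $x$ lies in no mixed member, its current part has the same type as $\{x\}$. In other words, $x\in Z(z)$ if and only if $x\in N(z)$. ◁

**The invariants are preserved.** Consider the step for a good vertex $v$. Write $Q=N(v)\setminus B(v)$ and $\nu=|N(v)|$, and let $Z=Z(v)$ just before the step. We have $P_v\subseteq Z$. Every part in $Z\setminus P_v$ has at least half of its vertices outside $Q$. By Claim 19,
$$|Z\setminus P_v|\le2|Z\setminus Q|\le8|A(v)|+2|B(v)|.$$
It follows that
$$|P_v\,\triangle\,N(v)|\le12\,\theta(v)\le0.12\,\nu,\qquad|P_v\setminus N(v)|\le0.04\,\nu. \tag{11}$$

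For $u\in Q$, we have $N(v)\setminus N(u)\subseteq A(u)$ and $N(u)\subseteq N(v)\cup A(v)$. As $u$ is not noisy, $|A(u)|\le0.0101\,\nu$. So at most $0.06\,\nu$ vertices of $P_v$ lie outside $N(u)$, while $|P_v|\ge0.88\,\nu$. Hence every vertex of $Q$ is attached to $P_v$, which gives (I2). Also $|P_v\setminus Q|\le0.05\,\nu$, which gives (I1).

**Edges cut by $\mathcal P_i$.** A vertex $v$ that is not good has at most $100\,\theta(v)$ incident edges. Now let $uv$ be an edge between good vertices, with $|N(u)|\le|N(v)|=\nu$. By (11), $P_v$ misses at most $0.12\,\nu$ vertices of $N(v)$, and $P_u$ misses at most $|A(u)|+0.12\,\nu\le0.13\,\nu$ of them. So $P_u$ and $P_v$ intersect, and they lie in the same part of $\mathcal P_i$.

If $uv$ is cut, then $u\in N(v)\setminus P_v$ or $v\in N(u)\setminus P_u$. By (11), at most $12\,\theta(v)$ edges are counted in this way at each good $v$. By (10), the total number of cut edges is $O(\varphi(G_i))$.

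**Non-edges inside parts.** There are only $\varphi(G_i)$ pairs at distance $2$, so it remains to count pairs at larger distance. Let $P\in\mathcal P_i$, and let $u\in P$ be attached to $P$. Then $P\subseteq Z(u)$, so $|P\setminus N(u)|\le4|A(u)|$ by Claim 19.

Every pair of $P$ at distance greater than $2$ has an end outside $N(u)$. So there are at most $4|P|\,|A(u)|$ such pairs. By (I1), there are at least $\frac34|P|$ choices of $u$, and averaging over them gives the bound $\frac{16}3\sum_{u\in P}|A(u)|$. Summing over all parts gives $O(\varphi(G_i))$. ◀
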